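# Aseismic unloading of viscoelastic faults with slip-dependent Coulomb friction: Control by one well under slow diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friction that weakens with slip can make an extended fault unstable in arbitrarily many modes. A well provides one input, which reaches the fault through a much slower diffusion process. This paper proves that one well can nevertheless release the stress aseismically. The model is a Kelvin–Voigt body with inertia, prescribed normal stress and homogeneous three-dimensional diffusion. The prestress and the friction law are unknown, apart from bounds. The friction coefficient is Lipschitz in the slip and, for a planar fault in three dimensions, varies by a factor less than three. The well injects and extracts at a bounded oscillating rate, whose mean is updated once per period from the total slip. If the ratio $\varepsilon$ of the mechanical time to the diffusion time is small enough, the velocity is $O(\varepsilon)$ in the energy norm for all time. Within a time $O(\varepsilon^{-1})$, the traction everywhere falls to the strength associated with a prescribed steady injection pressure that does not open the fault. The constants are uniform over sufficiently fine meshes. The design uses the phase lag of diffusion along the fault. If the pressure is instead spatially uniform and equally smooth in time, then on a supercritical fault any controller that keeps the velocity $O(\varepsilon)$ for every prestress needs, for some prestress, a time at least of order $\varepsilon^{-3}$.

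## 1 Introduction

An earthquake occurs when a fault loses strength faster than the surrounding rock unloads. Under slip-weakening friction, this can happen once the slipping region exceeds a nucleation size [2,17]. Fluid injection can drive the region beyond that size [6]. Earthquake control seeks to use the same fluid pressure to release the stored stress slowly. The question addressed here is whether a few distant wells can be guaranteed to do so on a fault much larger than its nucleation size.

Feedback through the normal load was studied for a single slider in [4]. Earthquake control was developed in [8,15,16] for reduced or discretized models, with the pressure on the fault as input, and in [7] for a wave equation with boundary actuation. The closest work is that of Gutiérrez-Oribio, Stefanou and Plestan [9]. They restore passivity of a finite-dimensional frictional system with fewer inputs than degrees of freedom, and simulate the slow unloading of a fault by four wells. Their theorems concern the asymptotic behaviour of bounded solutions, use state feedback and replace diffusion by a first-order lag, which the controller inverts. They do not bound the slip rate during the operation. The diffusion equation cannot be inverted in this way with bounded inputs, and on the time scale of a rupture a distant well has almost no effect.

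The present design does not try to react on that time scale. An oscillating well produces a pressure crest that reaches different points of the fault at different times. If the fault is only slightly overstressed at the crest, the slip rate concentrates on a thin moving band, too small to nucleate a rupture. Feedback is needed only to keep the overstress small, and one measurement per period suffices for that.

Theorem 1 proves aseismic unloading by this method, for Kelvin–Voigt viscosity, Lipschitz slip-dependent friction with a limited relative drop, and sufficiently slow diffusion. The operation time has the optimal order $\varepsilon^{-1}$, and the number of unstable modes is unrestricted. Theorem 2 shows that, on a supercritical fault with unknown prestress, uniform pressure raises the worst-case time to at least order $\varepsilon^{-3}$. No earlier guarantee of this kind for a continuum fault with diffusive actuation appears to be available.

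Several ingredients have precedents. Traffic-light rules [1,12] and cyclic injection [20] are established proposals for limiting induced seismicity, and the response of gouge to pressure oscillations is simulated in [14]. Aseismic slip driven by migrating pressure appears in the simulations of [21]. The mechanism resembles moving a rug by a ruck [18]. The available energy used below measures the defect in the stability condition of rate-independent systems [11]. The last step of Theorem 2 is an elementary relative of the quantitative Sard theorem [19].

The paper is organized as follows. Section 2 fixes the notation. Section 3 describes the system and the control objectives. Section 4 proves the energy estimates. Section 5 gives the control law and both theorems. Section 6 applies them to a fault in a three-dimensional body, and Section 7 concludes.

## 2 Preliminaries

Let $\Gamma$ be a measure space of total measure one. It may be a surface or a finite set of weighted nodes. Integrals without limits are over $\Gamma$, and $\|\cdot\|_s$ is the norm of $L^s(\Gamma)$. Fix $2<q<\infty$ and put $q'=q/(q-1)$ and $\alpha=(q-2)/(q-1)$. For measurable $E\subset\Gamma$, Hölder's inequality gives

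$$\|y\|_{q'}\le |E|^{1-2/q}\|y\|_q+\|y1_{E^c}\|_1^{\alpha}\,\|y\|_q^{1-\alpha}.\tag{1}$$

For $\theta\in[\theta_0,1]$, where $\theta_0>0$, define

$$\kappa_\theta(s)=\theta(2\pi s^3)^{-1/2}e^{-\theta^2/(2s)}\quad(s>0),\qquad \kappa_\theta(s)=0\quad(s\le0).\tag{2}$$

This is the Brownian first-passage density, with Laplace transform $e^{-\theta\sqrt{2z}}$ [10]. It is smooth and unimodal, and decreases for $s\ge1/3$. Each derivative is bounded and integrable, uniformly in $\theta$. Moreover,

$$\int_\tau^\infty\kappa_\theta(s)\,ds\le\tau^{-1/2},\qquad \int_0^\infty\kappa_\theta(s)\cos(\tau-s)\,ds=e^{-\theta}\cos(\tau-\theta).\tag{3}$$

## 3 Underactuated Frictional System with Diffusive Actuation

Let $V$ be a real separable Hilbert space of displacements, with energy norm $\|\phi\|^2=\langle K\phi,\phi\rangle$ and dual norm $\|\cdot\|_*$. The stiffness, viscosity and inertia $K,H,M:V\to V^*$ are symmetric. Write $\|\phi\|_H^2=\langle H\phi,\phi\rangle$, and similarly for $M$. A linear operator $B:V\to L^q(\Gamma;\mathbb R^d)$ gives the relative displacement across the fault. Consider

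$$\dot\delta=|Bv|,\qquad \dot u=v,\qquad M\dot v+Hv+Ku+B^*\xi=B^*\xi_0,\tag{4}$$

with $u=v=0$ and $\delta=0$ for $t\le0$. Here $\delta$ is the accumulated slip, $\xi$ the shear traction and $\xi_0$ the prestress. Time is measured in a fixed mechanical unit. The model of [9], with slip-dependent friction, corresponds to $V=\mathbb R^n$ and $B=I$.

### 3.1 Coulomb Friction and Actuation

The traction obeys the set-valued law

$$|\xi|\le g,\qquad \xi\cdot Bv=g|Bv|,\qquad g=\mu(x,\delta)\,(\sigma(x)-p(x,t)),\tag{5}$$

where $\sigma$ is the initial effective normal stress and $p$ is the change in pore pressure. Put $F=B^*\xi_0-Ku$ and $r=M\dot v+Hv$. By the Hahn–Banach theorem, the force balance and (5) are equivalent to

$$\langle F-r,\phi\rangle\le\int g|B\phi|\quad\text{for all }\phi\in V,\quad\text{with equality for }\phi=v.\tag{6}$$

The pressure diffuses in $\mathbb R^3$, with diffusivity $D$, from a well at a point $x_w$ off the fault. Define

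$$R=\sup_{x\in\Gamma}|x-x_w|,\qquad \theta(x)=\frac{|x-x_w|}{R},\qquad \gamma=\frac1\theta,\qquad \varepsilon=\frac{2D}{R^2}.$$

Let the source have strength $4\pi DR\,Q(t)$, with $Q=0$ for $t<0$. The heat kernel gives

$$p(x,t)=\gamma(x)\int_0^\infty\kappa_{\theta(x)}(s)\,Q(t-s/\varepsilon)\,ds.\tag{7}$$

The scalar $Q$ is the only input. A constant rate $a$ produces the steady pressure $a\gamma$.

### 3.2 Control Objectives

Fix a rate $\bar a>0$ whose steady pressure does not open the fault, that is, $\sigma-\bar a\gamma\ge N_0>0$. Fix also $0<A\le\bar a/5$ and $\eta>0$, and put $\Delta=(\bar a-3A)\gamma$. The objectives are:

1. To keep $\|v\|=O(\varepsilon)$ at all times.
2. To reach $|\xi|\le\mu(x,\delta)(\sigma-\Delta)$ on the whole fault in time $O(\varepsilon^{-1})$, with a bounded input.
3. To close the well afterwards, with a further displacement of at most $\eta$.

The second objective gives the fault a strength margin equivalent to the pressure $\Delta$. As $A\to0$, this approaches $\bar a\gamma$, which no input $Q\le\bar a$ can exceed.

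The following assumptions are made, for some $\Lambda\ge1$.

**Assumption 1.** For every $\phi\ne0$,
$$0<\|\phi\|_M\le\Lambda\|\phi\|,\qquad \Lambda^{-1}\|\phi\|\le\|\phi\|_H\le\Lambda\|\phi\|,\qquad \|B\phi\|_q\le\Lambda\|\phi\|.$$

**Assumption 2.** The coefficient $\mu$ is measurable in $x$ and $L$-Lipschitz in $\delta$, with $L>0$. It satisfies
$$0<\mu_-\le\mu\le\mu_+<(q-1)\mu_-.$$
Furthermore, $\sigma\le\sigma_+$ and $|\xi_0|\le\mu(x,0)\sigma$.

**Assumption 3.** The phase satisfies $\theta\ge\theta_0$. For some $\varsigma\ge0$ and every interval $I$,
$$|\{x:\theta(x)\in I\}|\le\Lambda(|I|+\varsigma).$$
For every Lipschitz function $\psi$ and every $\phi\in V$, there is $\phi'\in V$ with
$$B\phi'=\psi(\theta)B\phi,\qquad \|\phi'\|\le\Lambda(\sup|\psi|+\operatorname{Lip}\psi)\|\phi\|.$$

*Remark 1.* Section 6 verifies Assumptions 1 and 3 for a planar fault, with $q=4$. There $\varsigma=0$ for the continuum, and $\varsigma$ is the relative mesh size for a discretization.

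*Remark 2.* The constant $L$ may be arbitrarily large, and the whole fault may initially be on the verge of slip.

The *data* are the numbers $\Lambda,q,\mu_\pm,L,\sigma_+,N_0,\theta_0,\bar a,A,\eta$. Inputs will satisfy $-\underline a-2A\le Q\le\bar a$, where $\underline a\ge1$ is chosen in Section 5.2. Generic constants $C_0$ depend only on the data. Generic constants $C$ may also depend on $\underline a$. From (7),

$$N_0\le\sigma-p\le N_+:=\sigma_++\frac{\underline a+2A}{\theta_0},\qquad |\dot p|\le C\varepsilon.\tag{8}$$

The weakening rate is therefore at most $W:=LN_+\le C_0\underline a$. Every such input gives a unique solution $u\in W^{2,2}_{\rm loc}(\mathbb R;V)$, as shown in Appendix A. The argument $x$ of $\mu$ is omitted from now on.

## 4 Energy Estimates for Slip on Thin Sets

For a bounded strength field $\zeta\ge0$, define the overstress

$$m(t;\zeta)=\sup_{\|\phi\|\le1}\Big(\langle F(t),\phi\rangle-\int\zeta|B\phi|\Big).\tag{9}$$

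It is nonnegative, and it is convex and nonincreasing in $\zeta$. Also,

$$|m(t;\zeta)-m(t';\zeta')|\le\|u(t)-u(t')\|+\Lambda\|\zeta-\zeta'\|_{q'}.\tag{10}$$

For $t'\le t$ and $w=u(t)-u(t')$, integrating the equality in (6) gives

$$\tfrac12\|v(t)\|_M^2+\tfrac12\|w\|^2+\int_{t'}^t\!\int g|Bv|\le\tfrac12\|v(t')\|_M^2+\langle F(t'),w\rangle.\tag{11}$$

**Lemma 1.** *If $g\ge\zeta$ on $[t',t]$, then $m(t;\zeta)\le m(t';\zeta)+\|v(t')\|_M$. Moreover, $m(t;\zeta)\le C_0$ for all $t$ and all $\zeta\ge0$.*

**Proof.** By homogeneity, $\tfrac12m(t;\zeta)^2$ equals the available energy
$$\sup_{\phi\in V}\Big(\langle F(t),\phi\rangle-\tfrac12\|\phi\|^2-\int\zeta|B\phi|\Big).$$
Since $F(t)=F(t')-Kw$, the expression in parentheses equals
$$\langle F(t'),w+\phi\rangle-\tfrac12\|w+\phi\|^2-\Big[\langle F(t'),w\rangle-\tfrac12\|w\|^2\Big]-\int\zeta|B\phi|.$$
By (11), the bracket is at least $\int\zeta|Bw|-\tfrac12\|v(t')\|_M^2$. The triangle inequality then gives $m(t;\zeta)^2\le m(t';\zeta)^2+\|v(t')\|_M^2$. Applying this with zero strength and $t'=0$ yields $m(t;\zeta)\le m(t;0)\le\|B^*\xi_0\|_*\le\Lambda\mu_+\sigma_+$. ∎

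Put $\mathcal E=\tfrac12(\|\dot v\|_M^2+\|v\|^2)$. The motion is called *slow up to $\bar t$* if $\mathcal E\le\varepsilon$ a.e. on $[0,\bar t]$. In that case, (6) gives

$$\|r(t)\|_*\le C_0\sqrt\varepsilon,\qquad \|v(t)\|_M+m(t;g(t))\le C_0\sqrt\varepsilon\tag{12}$$

for a.e. $t\le\bar t$. The second bound holds for every $t\le\bar t$ by continuity.

The next lemma identifies the condition that prevents nucleation.

**Lemma 2.** *There is $c_*>0$, depending only on $\Lambda$, with the following property. If*

$$W\|Bv\|_{q'}\le c_*\|v\|\tag{13}$$

*a.e. on $[0,\bar t]$, then $\mathcal E\le C\varepsilon^2$ a.e. on $[0,\bar t+1]$, with $C$ independent of $\bar t$.*

**Proof.** Apply (A.1) to the solution and its time shift, divide by the square of the shift, and let the shift tend to zero. In the sense of distributions,
$$\dot{\mathcal E}\le-\|\dot v\|_H^2+\Lambda\|\dot g\|_{q'}\|\dot v\|.$$

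Next define the locally absolutely continuous function
$$Z=\langle F,v\rangle-\int g|Bv|-\tfrac12\|v\|_H^2.$$
By (6), $Z=\langle M\dot v,v\rangle+\tfrac12\|v\|_H^2$ a.e. For a.e. $t$, the function
$$s\mapsto\int g(t)|Bv(s)|-\langle F(t)-r(t),v(s)\rangle$$
is nonnegative, vanishes at $s=t$ and is differentiable there. Hence $\int g\,\partial_t|Bv|=\langle F-r,\dot v\rangle$, and
$$\dot Z=\|\dot v\|_M^2-\|v\|^2-\int\dot g\,|Bv|.$$

Take $\mathcal V=\mathcal E+\omega Z$, with $\omega>0$ small in terms of $\Lambda$. Assumption 1 and Young's inequality give
$$\tfrac12\mathcal E\le\mathcal V\le2\mathcal E,\qquad \dot{\mathcal V}\le-2c_\Lambda\mathcal V+C_\Lambda\|\dot g\|_{q'}^2,$$
where $c_\Lambda,C_\Lambda>0$ depend only on $\Lambda$.

By (8), $|\dot g|\le W|Bv|+C\varepsilon$. Choose $c_*$ so that $8C_\Lambda c_*^2\le c_\Lambda$. Then $\dot{\mathcal V}\le k(t)\mathcal V+C\varepsilon^2$, with $k=-c_\Lambda$ before $\bar t$ and $k=C$ afterwards. Since $\mathcal V=0$ for $t<0$, Gronwall's inequality proves the claim. ∎

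Condition (13) will be checked as follows. Suppose that $g(t)\ge\zeta+c\,1_{E^c}$ for some $c>0$. By (6) and (9),
$$c\|1_{E^c}Bv\|_1\le\int(g-\zeta)|Bv|\le(m(t;\zeta)+\|r\|_*)\|v\|.$$
Inequality (1) then gives

$$\|Bv\|_{q'}\le\Lambda\Big[|E|^{1-2/q}+\Big(\frac{m(t;\zeta)+\|r\|_*}{c}\Big)^{\alpha}\Big]\|v\|.\tag{14}$$

Thus it suffices to keep both $E$ and the overstress small. Fix $e_0>0$ such that
$$W\Lambda^2e_0^{1-2/q}\le\min(1/4,c_*/2).$$
The following estimate controls the overstress independently of the length of the time interval.

**Lemma 3.** *Let $c_1>0$. Let $N(x)\in[N_0/2,N_+]$ and $|E|\le e_0$, and suppose that*

$$\sigma-p\ge N+c_11_{E^c}\tag{15}$$

*on an interval with left endpoint $t'$. Put $X(t)=m(t;\mu(\delta(t))N)+\|v(t)\|_M$. There are $x_0,C_2>0$, depending only on the data, $\underline a$ and $c_1$, such that $X(t')\le x_0$ implies*
$$X(t)+\|u(t)-u(t')\|\le C_2X(t')$$
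*throughout the interval.*

**Proof.** Constants in this proof may depend on $c_1$. Write $w=u(t)-u(t')$, $X'=X(t')$ and $\tilde\delta=\delta(t)-\delta(t')\ge|Bw|$. At each point of the fault, the frictional work is at least
$$(N+c_11_{E^c})\int_0^{\tilde\delta}\mu(\delta(t')+s)\,ds.$$
Splitting the integral at $s=|Bw|$ bounds this below by
$$N\mu(\delta(t'))|Bw|-\tfrac12W|Bw|^2+\tfrac12\mu_-N_0(\tilde\delta-|Bw|)+c_1\mu_-|Bw|1_{E^c}.$$

Define the continuous function
$$\mathcal J=\tfrac12\|v\|_M^2+\tfrac12\|w\|^2+\tfrac12\mu_-N_0\big\|\tilde\delta-|Bw|\big\|_1+c_1\mu_-\|1_{E^c}Bw\|_1.$$
Equations (9) and (11) imply
$$\mathcal J\le\tfrac12X'^2+X'\|w\|+\tfrac12W\|Bw\|_2^2.$$
By (1) and the choice of $e_0$,
$$W\|Bw\|_2^2\le W\|Bw\|_{q'}\|Bw\|_q\le\tfrac14\|w\|^2+C\mathcal J^{1+\alpha/2}.$$
Using $X'\|w\|\le2X'^2+\tfrac18\|w\|^2$, one obtains

$$\mathcal J\le5X'^2+C\mathcal J^{1+\alpha/2}.\tag{16}$$

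Initially $\mathcal J\le X'^2/2$. If $x_0\le1$ is small enough, continuity and (16) give $\mathcal J\le6X'^2$ throughout the interval.

Finally,
$$|\mu(\delta(t))-\mu(\delta(t'))|\le L|Bw|+\min\{\mu_+,L(\tilde\delta-|Bw|)\}.$$
The $L^{q'}$ norm of the right side is at most $C(\mathcal J^{1/2}+\mathcal J^{1/q'})$. This is at most $CX'$, because $q'<2$. The conclusion follows from (10). ∎

It remains to infer the overstress from a scalar measurement. Put $t_k=2\pi k/\varepsilon$ and call $I_k=[t_k,t_{k+1})$ the $k$th cycle. Define
$$S_k=\int\big(\delta(t_{k+1})-\delta(t_k)\big),\qquad P_k(x)=p\Big(x,\,t_k+\frac{\pi+\theta(x)}{\varepsilon}\Big).$$
The number $S_k$ is the total slip in the cycle. The field $P_k$ will be the pressure at the crest, which each point experiences at its own time.

**Lemma 4.** *If the motion is slow up to $t_{k+1}$ and $S_k+\varepsilon\le1$, then*
$$m\big(t_{k+1};\,\mu(\delta(t_{k+1}))(\sigma-P_k)\big)\le C(S_k+\varepsilon)^{1/6}.$$

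**Proof.** For $t\in I_k$, let $w=u(t_{k+1})-u(t)$. By (12),
$$\|w\|^2=\langle F(t)-F(t_{k+1}),w\rangle\le CS_k+C\sqrt\varepsilon\,\|w\|,$$
so $\|w\|\le C\sqrt{S_k+\varepsilon}$. Equations (10) and (12) now give
$$m(t_{k+1};g(t))\le C\sqrt{S_k+\varepsilon}\qquad(t\in I_k).$$

Let $0<\lambda\le1$. Take the piecewise linear partition of unity $\psi_i$ on $[0,1]$ with nodes $i\lambda$, $0\le i\le\lceil1/\lambda\rceil$. Put $t^i=t_k+(\pi+i\lambda)/\varepsilon\in I_k$. Denote the strength field in the statement by $\zeta$, and put $\tilde\delta=\delta(t_{k+1})-\delta(t_k)$. Where $\psi_i(\theta)\ne0$, (8) gives
$$g(t^i)\le\zeta+C\lambda+C\min(1,\tilde\delta).$$

For $\|\phi\|\le1$, Assumption 3 supplies $\phi_i$ with $B\phi_i=\psi_i(\theta)B\phi$ and $\|\phi_i\|\le C/\lambda$. The remainder $\phi-\sum_i\phi_i$ lies in $\ker B$ and has norm at most $C\lambda^{-2}$. Apply the bound on $m(t_{k+1};g(t^i))$ to $\phi_i$, and any one of these bounds to the remainder. Summing gives
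$$\langle F(t_{k+1}),\phi\rangle\le\int\zeta|B\phi|+C\lambda+CS_k^{1/q'}+C\lambda^{-2}\sqrt{S_k+\varepsilon}.$$
Take $\lambda=(S_k+\varepsilon)^{1/6}$. ∎

## 5 Control Design with One Well

### 5.1 Generation of the Pressure Wave

The control has four parameters besides $\bar a$ and $A$. They are the extraction limit $\underline a$, a threshold $S_*>0$, a step $0<h\le\min(A,1/\underline a)$ and an integer $k_0\ge2$.

At the end of cycle $k$, the controller receives any number $y_k$ with $|y_k-S_k|\le S_*/2$. The cycle is *quiet* if $y_k\le S_*$, and is an *alarm* otherwise. Starting from $a_0=0$, apply

$$Q(t)=a_k-A(1+\cos\varepsilon t),\qquad t\in I_k,\tag{17}$$

$$a_{k+1}=\begin{cases}\min(a_k+h,\ \bar a)&\text{after a quiet cycle},\\ \max(a_k-A,\ -\underline a)&\text{after an alarm}.\end{cases}\tag{18}$$

The well is closed at the end $T$ of the first quiet cycle $k$ for which $a_{k-k_0}=\dots=a_k=\bar a$. Thereafter $Q=0$. As in [9], slip lowers the pressure and an integrating action raises it. Here that feedback acts only on the mean of an oscillation.

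Write $a(t)=a_k$ on $I_k$ and $a(t)=0$ for $t<0$. The pressure deficit relative to the crest is described by
$$b(x,t)=A\gamma e^{-\theta}\big(1+\cos(\varepsilon t-\theta)\big)\ge0.$$
It vanishes at the times used to define $P_k$.

**Lemma 5.** *Suppose that (17) is applied on $[0,t]$, with $a_0=0$, $a_j\in[-\underline a,\bar a]$ and $-A\le a_j-a_{j-1}\le h$.*

*(a) For $1/\varepsilon\le t'\le t$,*
$$(p+b)(t)\le(p+b)(t')+C_0h\varepsilon(t-t').$$
*If $a_j=a_{j-1}-A$ for some cycle $I_j\subset[t',t]$, then $A/2$ may be subtracted from the right side.*

*(b) If $\nu=-a(t)>0$, then $|\sigma-p(t)-\nu\gamma|\le C_0(1+\sqrt\nu)$.*

**Proof.** By (3) and (7),
$$\frac{p+b}{\gamma}=\int_0^\infty\kappa_\theta(s)a(t-s/\varepsilon)\,ds-A(1-e^{-\theta})+A\int_0^\infty\kappa_\theta(\varepsilon t+s)(1+\cos s)\,ds.$$
The last term is nonincreasing for $\varepsilon t\ge1$. The first has derivative
$$\varepsilon\sum_{j\ge1}(a_j-a_{j-1})\kappa_\theta(\varepsilon t-2\pi j).$$
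By unimodality, the positive terms sum to at most $C_0h\varepsilon$. Over $I_j$, a step $-A$ at $t_j$ contributes $-A\int_0^{2\pi}\kappa_\theta\,ds\le-A/2$. Since $\gamma\ge1$, this proves (a).

For (b), observe that
$$-\min\{h(1+s),\underline a\}\le a(t-s/\varepsilon)-a(t)\le\min\{A(1+s),\bar a+\nu\}.$$
For $c,Y>0$, the tail bound in (3) gives
$$\int_0^\infty\kappa_\theta(s)\min\{c(1+s),Y\}\,ds\le c+2\sqrt{cY}.$$
Now use $h\underline a\le1$, $h\le A$ and $|Q-a|\le2A$. ∎

### 5.2 Bounded Extraction

Extraction strengthens the fault, but it also increases the weakening rate $W$. Repeated alarms could therefore seem to demand unlimited extraction. The next lemma rules this out. It is the only place where $\mu_+<(q-1)\mu_-$ is used.

**Lemma 6.** *There are $\underline a\ge1$ and $\varepsilon_1>0$, depending only on the data, with the following property. Let $\varepsilon\le\varepsilon_1$ and let the motion be slow up to $\bar t$. Then (13) holds at a.e. $t<\min(\bar t,T)$ for which $a(t)<A-\underline a$.*

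**Proof.** Put $\nu(t)=-a(t)$. Choose $\varrho\in(\mu_+/\mu_-,q-1)$, and then $\iota\in(0,1)$ such that
$$\mu_+(1+\iota)^2\le\varrho\mu_-(1-\iota).$$
By Lemma 5(b), there is $\nu_0\ge A/\iota$, independent of $\underline a$, such that
$$(1-\iota)\nu\gamma\le\sigma-p\le(1+\iota)\nu\gamma\qquad\text{whenever }\nu\ge\nu_0.$$

For $\chi>1$, put $\lambda=(\varrho-1)/(\varrho-\chi^{-1})\in(0,1)$. As $\chi\downarrow1$,
$$-\frac{\log\lambda}{\log\chi}\longrightarrow\frac1{\varrho-1}>\frac1{q-2}.$$
Fix $\chi$ such that $\lambda=\chi^{-\beta}$ with $\beta>1/(q-2)$. Define $\nu_i=\chi^i\nu_0$ and $\zeta_i=\mu_-(1-\iota)\nu_i\gamma$. Then $\nu\ge\nu_i$ implies $g\ge\zeta_i$, and
$$\zeta_i=\lambda\zeta_{i-1}+(1-\lambda)\varrho\zeta_i.$$

The main estimate is that, for $t<\min(\bar t,T)$,

$$\nu(t)\ge\nu_i\quad\Longrightarrow\quad m(t;\zeta_i)\le C_0(\lambda^i+i\sqrt\varepsilon).\tag{19}$$

For $i=0$ this follows from Lemma 1. For $i\ge1$, let $t'$ be the beginning of the maximal interval containing $t$ on which $\nu\ge\nu_i$. By (18),
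$$\nu_i\le\nu(t')\le\nu_i+A\le(1+\iota)\nu_i,$$
so $g(t')\le\varrho\zeta_i$. Lemma 1 and convexity give
$$m(t;\zeta_i)\le\lambda\,m(t';\zeta_{i-1})+m(t';g(t'))+\|v(t')\|_M.$$
The induction hypothesis and (12) prove (19), with the same constant for all $i$.

For large $\underline a$, choose $i$ with $\nu_{i+1}\le\underline a-A<\nu_{i+2}$. Then $\lambda^i\le C_0\underline a^{-\beta}$. Whenever $a(t)<A-\underline a$, one also has
$$g-\zeta_i\ge\zeta_{i+1}-\zeta_i\ge\underline a/C_0.$$
Inequality (14), with $E=\emptyset$, yields
$$W\|Bv\|_{q'}\le C_0\,\underline a\,\big(\underline a^{-1-\beta}+(i+1)\sqrt\varepsilon\big)^{\alpha}\|v\|.$$
Since $(1+\beta)\alpha>1$, condition (13) follows by taking first $\underline a$ large and then $\varepsilon_1$ small. ∎

### 5.3 Aseismic Unloading

**Theorem 1.** *Let Assumptions 1–3 hold, with $\bar a,A,\eta$ as in Section 3.2. There are control parameters $\underline a,k_0,S_*,h$ and positive constants $\varsigma_0,\varepsilon_0,C$, all depending only on the data, such that the following holds for $\varsigma\le\varsigma_0$ and $\varepsilon\le\varepsilon_0$. Under the control (17)–(18):*

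*(a) $\|v(t)\|\le C\varepsilon$ for all $t\ge0$.*

*(b) The input lies in $[-\underline a-2A,\bar a]$, and the well is closed at a time $T\le C/\varepsilon$. During the last cycle, $p\ge\Delta$, and hence $|\xi|\le\mu(\delta)(\sigma-\Delta)$ almost everywhere.*

*(c) For all $t\ge T$,*
$$\|u(t)-u(T)\|\le\eta,\qquad m\big(t;\mu(\delta(t))(\sigma-\Delta)\big)\le\eta.$$

**Proof.** *Step 1: the band.* Take $\underline a$ from Lemma 6. This fixes $N_+$, $W$ and $e_0$. Choose $k_0\ge2$ with $\bar a+\underline a\le A\sqrt{2\pi k_0}$, and put
$$\ell=\varsigma_0=\min\{1,e_0/(4\Lambda)\},\qquad c_1=Ae^{-1}(1-\cos\ell)\le A/2.$$

Let $J$ be a time interval of length at most $\ell/\varepsilon$. Let $E_J$ be the set of points at which $\varepsilon t-\theta(x)-\pi$ comes within $\ell$ of $2\pi\mathbb Z$ for some $t\in J$. Their phases lie in one interval of length at most $3\ell$. Assumption 3 therefore gives

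$$|E_J|\le e_0,\qquad b\ge c_11_{E_J^c}\quad\text{on }J.\tag{20}$$

The remaining constants $S_*$, $h$ and $\varepsilon_0$ will be chosen in that order.

*Step 2: the duration.* From (11) with $t'=0$,
$$\mu_-N_0\sum_kS_k\le\tfrac12\|B^*\xi_0\|_*^2\le C_0.$$
Each alarm has $S_k\ge S_*/2$. The number of alarms is thus at most some $n_a=C_0/S_*$. A run of
$$n_1=\lceil(\bar a+\underline a)/h\rceil+k_0+1$$
quiet cycles meets the stopping rule. Hence $T\le2\pi(n_a+1)(n_1+1)/\varepsilon$.

At any time in the last cycle, $Q\ge\bar a-2A$ has held for at least $k_0$ periods. Before that, $Q\ge-\underline a-2A$. By (3) and (7),

$$p\ge\gamma\Big(\bar a-2A-\frac{\bar a+\underline a}{\sqrt{2\pi k_0}}\Big)\ge\Delta.\tag{21}$$

This proves (b).

*Step 3: slow motion implies (13).* Suppose the motion is slow up to $\bar t$. On $I_0$ the pressure is nonpositive, so the fault is at rest and cycle $0$ is quiet. Consider $t\in[t_1,\bar t]$. Let $k$ be the last quiet cycle completed by time $\min(t,T)$.

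If $t<T$ and $a_{k+1}<A-\underline a$, then $a(t)\le a_{k+1}$ and Lemma 6 applies. In all other cases, put
$$N=\sigma-P_k-\eta_1,\qquad \eta_1=2\pi C_0h(n_a+k_0+2),$$
with $C_0$ from Lemma 5(a). For $t'\in[t_{k+1},t]$, the pressure satisfies

$$\sigma-p(t')\ge\begin{cases}N+b(t'),&t'\le t_{k+1+k_0},\\ N+A/2,&t'\ge t_{k+1+k_0}.\end{cases}\tag{22}$$

To verify (22), first suppose $t<T$. Apply Lemma 5(a) at each $x$, starting from the crest time in cycle $k$, when $p+b=P_k$. At most $n_a+2$ periods have elapsed, which gives the first line. If $t'\ge t_{k+3}$, then cycle $k+1$ was an alarm and $a_{k+2}=a_{k+1}-A$. The last assertion of Lemma 5(a) gives the second line.

Now suppose $t\ge T$, so that $T=t_{k+1}$. Continuing (17) with $a_j=\bar a$ would give a nonnegative input. Since $\kappa_\theta\ge0$, closing the well gives no more pressure than that continuation. Lemma 5(a), applied to the continuation, proves the first line. After $k_0$ further periods, (3) gives $p\le A\gamma$, while (21) gives $P_k\ge2A\gamma$. This proves the second line.

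Assume $\eta_1\le N_0/2$, so that $N\in[N_0/2,N_+]$, and assume $3S_*/2+\varepsilon\le1$. Define $X$ as in Lemma 3. Cycle $k$ is quiet, so $S_k\le3S_*/2$. Lemma 4, (10) and (12) give
$$X(t_{k+1})\le C\big((S_*+\varepsilon)^{1/6}+\eta_1\big).$$

By (20) and (22), the interval $[t_{k+1},t]$ splits into at most $\lceil2\pi k_0/\ell\rceil+1$ intervals on which (15) holds, all with the same $N$ and $c_1$. Any part after $t_{k+1+k_0}$ counts as one interval, with $E=\emptyset$. If $X(t_{k+1})$ is small enough, repeated use of Lemma 3 gives

$$X(t)+\|u(t)-u(t_{k+1})\|\le C\big((S_*+\varepsilon)^{1/6}+\eta_1\big).\tag{23}$$

Neither this constant nor the required smallness depends on $S_*$, $h$, $\varepsilon$ or $\bar t$. Apply (14) with $\zeta=\mu(\delta(t))N$ and $c=\mu_-c_1$. For a.e. such $t$,
$$W\|Bv\|_{q'}\le\Big(\frac{c_*}2+C\big(X(t)+\sqrt\varepsilon\big)^\alpha\Big)\|v\|.$$

Choose $S_*$ small, which fixes $n_a$. Choose $h$ small to control $\eta_1$. Finally choose $\varepsilon_0\le\varepsilon_1$ small. Then the preceding smallness conditions hold, the right side of (23) is at most $\eta$, and (13) holds a.e. on $[0,\bar t]$.

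*Step 4: closing the argument.* Decrease $\varepsilon_0$ so that the bound $C\varepsilon^2$ of Lemma 2 is at most $\varepsilon$. If the motion is slow up to an integer $n$, Step 3 and Lemma 2 show that it is slow up to $n+1$. Starting from $n=0$, it is slow for all time, and $\mathcal E\le C\varepsilon^2$ a.e. Since $v$ is continuous, (a) follows.

For $t\ge T$, (21) gives $N\le\sigma-\Delta$. Thus (c) follows from (23) and the monotonicity of $m$. ∎

*Remark 3.* By (a) and (b), the kinetic energy is $O(\varepsilon^2)$ and the total viscous loss up to $T$ is $O(\varepsilon)$. Friction therefore dissipates all but $O(\varepsilon)$ of the energy released during the operation. If $\mu_+(\sigma-\Delta)\le\mu_-\sigma$, the traction in the last cycle is nowhere above the lowest possible strength at ambient pressure.

*Remark 4.* The order $\varepsilon^{-1}$ cannot be improved with bounded inputs. By (8), a fault with a positive uniform initial margin cannot even begin to slip sooner.

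### 5.4 Actuation without Phase Lag

If $\theta$ is constant, the pressure is spatially uniform and there is no thin band. Bounded inputs in (7) still give $|p^{(3)}|\le C\varepsilon^3$. The next theorem uses only this bound on the actuator, so it also covers several wells with bounded total rate that produce a uniform pressure.

A controller here is any deterministic causal rule whose closed loop is uniquely solvable on every time interval. It may measure $u$ exactly and know everything except the level of prestress.

**Theorem 2.** *Let Assumption 1 hold with $q\ge4$, and let $B$ be compact into $L^2$. Let $\mu(\delta)=\mu_+-L\min(\delta,d_c)$, with $0<Ld_c<\mu_+$. Suppose the fault is supercritical, in the sense that $LN_0\|B\phi\|_2^2>\|\phi\|^2$ for some $\phi$. Let $\sigma$ be bounded and $0<\bar p\le\inf\sigma-N_0$.*

*There is a unit vector field $e$ with the following property. Suppose a controller produces, for each prestress*
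$$\xi_0=\mu_+(\sigma-p_c)e,\qquad 0\le p_c\le\bar p,$$
*a spatially uniform pressure $p\in W^{3,\infty}_{\rm loc}(\mathbb R)$, zero for $t\le0$, such that*

$$\sigma-p\ge N_0,\qquad |p^{(3)}|\le C_1\varepsilon^3,\qquad \|v\|\le C_1\varepsilon\qquad\text{on }[0,\infty).\tag{24}$$

*Then the fault with $p_c=\bar p$ does not move before time $c\,\varepsilon^{-3}$. The constant $c>0$ depends on the fault, $\bar p$ and $C_1$, but not on $\varepsilon$ or the controller.*

**Proof.** Constants in this proof have the dependence just stated. Put $W_0=LN_0$. By compactness, the maximum of
$$\frac{W_0\|B\phi\|_2^2}{\langle(\lambda^2M+\lambda H+K)\phi,\phi\rangle}$$
over $\phi\ne0$ is attained for each $\lambda\ge0$. It is continuous in $\lambda$, exceeds one at zero and tends to zero at infinity. Hence there are $\lambda>0$ and $\phi$ with
$$(\lambda^2M+\lambda H+K)\phi=W_0B^*B\phi,\qquad \|B\phi\|_1=1.$$
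Choose the unit field $e$ so that $e\cdot B\phi=|B\phi|$.

Let $p^0$ be the pressure in the closed loop with $p_c=\bar p$, and let $T_0$ be the first time it reaches $\bar p$. The fault is at rest until $T_0$, which may be assumed finite. Call $t_0\in[0,T_0]$ a *record time* if $p^0(t_0)=\max_{[0,t_0]}p^0$.

Fix a record time and consider the closed loop with $p_c=p^0(t_0)$. By causality and uniqueness, it has $u=0$ and $p=p^0$ up to $t_0$. Since $\delta\ge|Bu|$ and $\min(y,d_c)\ge y-y^3/d_c^2$ for $y\ge0$,
$$g\le\mu_+(\sigma-p)-W_0|Bu|+W_0d_c^{-2}|Bu|^3.$$
Test (6) with $\phi$. For $t\ge t_0$, the $L^4$ bound on $B$ gives
$$\langle M\ddot u+H\dot u+Ku,\phi\rangle-W_0\int Bu\cdot B\phi\ \ge\ \mu_+\big(p(t)-p(t_0)\big)-C\|u\|^3.$$

Multiply by $e^{-\lambda(t-t_0)}$ and integrate over $[t_0,\infty)$. The left side vanishes after integration by parts, because of the equation for $\phi$ and $u(t_0)=v(t_0)=0$. The terms at infinity vanish by (24). On the right, use $\|u\|\le C_1\varepsilon(t-t_0)$ and Taylor's formula. Writing $y=\dot p^0$, one obtains

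$$y(t_0)+\dot y(t_0)/\lambda\le C_3\varepsilon^3\qquad\text{at every record time}.\tag{25}$$

Define
$$U=\{t\in(0,T_0):0<y<-2\dot y/\lambda\}.$$
By (25), every record time in $(0,T_0)$ with $y>2C_3\varepsilon^3$ belongs to $U$. The running maximum of $p^0$ has derivative $y$ at a.e. record time and derivative zero elsewhere. Therefore
$$\bar p\le2C_3\varepsilon^3T_0+\int_Uy\,dt.$$

To bound the integral, consider the Lipschitz function
$$\Phi=\min\{y_+,(-2\dot y/\lambda)_+\}.$$
On $U$, one has $\dot\Phi=\dot y\le-\lambda y/2$. Off $U$, either $\Phi=0$ or $\Phi=-2\dot y/\lambda$, so $\dot\Phi\le2C_1\varepsilon^3/\lambda$ a.e. there. Since $\Phi(0)=0$ and $\Phi\ge0$,
$$\int_Uy\,dt\le4C_1\lambda^{-2}\varepsilon^3T_0.$$
Consequently $T_0\ge\bar p\,(2C_3+4C_1\lambda^{-2})^{-1}\varepsilon^{-3}$. ∎

*Remark 5.* A first-order actuator with bounded input can change $\dot p$ instantaneously. It is not subject to the third-derivative bound in (24), so that approximation of diffusion does not reveal this obstruction.

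## 6 Earthquake Control

Consider a box $\Omega\subset\mathbb R^3$, clamped on its boundary and cut in two by a plane. The halves are welded except on a relatively open set $\Gamma$, the fault, where tangential slip is allowed. The material is of Kelvin–Voigt type. It has bounded positive density and bounded, symmetric, uniformly positive elasticity and viscosity tensors. These may be heterogeneous and anisotropic. The well lies at a positive distance from $\Gamma$, and its pressure is modelled by (7).

**Corollary 1.** *Suppose Assumption 2 holds with $q=4$, so that $\mu_+<3\mu_-$. Then the conclusions of Theorem 1 hold for this continuum fault for all sufficiently small $\varepsilon$. They hold with common constants and control parameters for all sufficiently fine, uniformly shape-regular, conforming piecewise linear discretizations with nodal friction.*

**Proof.** Let $V$ consist of the displacements that are $H^1$ in each half, vanish on $\partial\Omega$, and have a tangential jump that vanishes outside $\Gamma$. Let $B$ be this jump, and normalize the area of $\Gamma$. Korn's inequality and the trace embedding into $L^4$ give Assumption 1.

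In the plane, the points whose distance from $x_w$ lies in $[R_1,R_2]\subset[0,R]$ have area at most
$$\pi(R_2^2-R_1^2)\le2\pi R(R_2-R_1).$$
This gives the measure bound in Assumption 3, with $\varsigma=0$. Extend $\theta$ to $\Omega$ by truncating $|x-x_w|/R$ to $[\theta_0,1]$. Then $\phi'=\psi(\theta)\phi$ gives the remaining condition.

For a discretization, weight the fault nodes by their associated areas. The nodal and continuous $L^4$ norms are uniformly equivalent. The measure bound holds with $\varsigma$ equal to the mesh size divided by $R$. Take $\phi'$ to be the nodal interpolant of $\psi(\theta)\phi$. On each element,
$$|\nabla\phi'|\le C\big(\sup|\psi|\,|\nabla\phi|+\operatorname{Lip}\psi\,\max|\phi|\big).$$
Summation over the elements gives the required norm bound independently of the mesh. Theorem 1 now applies. ∎

The trace is also compact into $L^2$. Both theorems therefore apply to the same supercritical fault with the linear weakening law of Theorem 2, provided its friction drops by a factor less than three. If $\Delta>\bar p$, a point well unloads every prestress in that theorem in time $O(\varepsilon^{-1})$. A uniform pressure obeying (24) needs at least order $\varepsilon^{-3}$ merely to start the least loaded one.

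## 7 Conclusions

For the viscoelastic model considered here, with a limited friction drop and sufficiently slow diffusion, one well and one scalar measurement per period suffice for aseismic unloading. The controller needs the diffusion time and bounds on the plant, but no observer and no knowledge of the prestress or the friction law. The phase lag along the fault is what permits an operation time of the order of the diffusion time. With uniform pressure on a supercritical fault, the worst-case time is at least cubic.

These results establish feasibility and scaling, and do not provide field design values. The constant in (23) is exponential in $k_0/\ell$, so the thresholds obtained from the proof are very conservative. The extraction bound may also be large. Coarse meshes, purely elastic bodies, rate-and-state friction, poroelastic coupling, cavitation and continuing tectonic loading are not covered. No matching upper bound is claimed for Theorem 2.

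## Appendix A. Existence and Uniqueness

The argument follows standard methods for viscoelastic friction [3,13]. First prescribe a strength $g\ge0$ in $W^{1,2}_{\rm loc}(\mathbb R;L^{q'})$, equal to $\mu(x,0)\sigma$ for $t\le0$. Let $u_1,u_2$ solve (6) with strengths $g_1,g_2$, and put $z=u_1-u_2$. Testing each inequality with the other velocity gives

$$\frac12\frac{d}{dt}\big(\|\dot z\|_M^2+\|z\|^2\big)+\|\dot z\|_H^2\le\Lambda\|g_1-g_2\|_{q'}\|\dot z\|.\tag{A.1}$$

This proves uniqueness for prescribed $g$.

On a finite-dimensional subspace of $V$, (6) is an upper semicontinuous differential inclusion with compact convex values and linear growth. It has a global solution [5], which extends by zero to $t\le0$ because the prestress is admissible. Applied to time shifts, (A.1) bounds these Galerkin solutions in $W^{2,2}(0,\bar t;V)$ for every $\bar t$, independently of the subspace. They satisfy
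$$\int_0^{\bar t}\Big(\langle r-F,\varphi-v\rangle+\int g\,(|B\varphi|-|Bv|)\Big)dt\ge0$$
for test functions $\varphi$ with values in the subspace. The frictional work is weakly lower semicontinuous, and so is
$$\int_0^{\bar t}\langle r+Ku,v\rangle\,dt=\tfrac12\|v(\bar t)\|_M^2+\tfrac12\|u(\bar t)\|^2+\int_0^{\bar t}\|v\|_H^2\,dt.$$
A weak limit along increasing subspaces with dense union therefore solves (6).

Now, given $\tilde v\in L^2(0,\bar t;V)$, prescribe
$$g=\mu\Big(x,\int_0^t|B\tilde v|\,ds\Big)(\sigma-p),$$
and let $v$ be the resulting velocity. Two such strengths satisfy
$$\|g_1(t)-g_2(t)\|_{q'}\le C\int_0^t\|\tilde v_1-\tilde v_2\|\,ds.$$
By (A.1), a sufficiently high iterate of $\tilde v\mapsto v$ is a contraction on $L^2(0,\bar t;V)$. Its fixed point is the unique solution of (4)–(5). The control (17)–(18) is determined at the beginning of each cycle, so the closed-loop solution is obtained one cycle at a time.
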